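# Near Instance-optimal Level-set Approximation under Dependent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider approximating the set on which a measurable function on the unit cube is non-positive. An evaluation of cost $M$ has $L^p$ error $O(M^{-\beta})$, and the errors may be biased and arbitrarily dependent. For $p\beta\le 1$, which includes Monte Carlo sampling with bounded variance, we give an adaptive algorithm that competes with every bisection mesh and every allocation of sampling effort. For each function, its expected volume error and evaluation work are within polylogarithmic factors of the best trade-off between a priori error bound and work that can be chosen with full knowledge of that function. No continuity, smoothness or non-degeneracy is assumed. Given a bound on the noise constant, the algorithm also certifies its error with prescribed confidence. The condition $p\beta\le1$ is sharp: if $p\beta>1$ and the dimension is at least two, every algorithm loses a polynomial factor, even on Lipschitz functions.

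## 1 Introduction

Let $D=[0,1)^d$ carry the Lebesgue measure $\mu$. The problem studied here is to approximate

$$S:=\{x\in D: f(x)\le 0\}\tag{1.1}$$

by a set $\hat S$ for which $\mu(\hat S\triangle S)$ is small. The function $f$ is accessible only through inexact evaluations. An evaluation of cost $M$ has $L^p$ error $O(M^{-\beta})$, where $p\ge1$. Failure regions of systems with random inputs are a standard example.

Croci, Haji-Ali and Powell [8] introduced an adaptive mesh refinement algorithm for this model. It reaches error $\varepsilon$ with work $O(\varepsilon^{-(d-1+\alpha/\beta)/\alpha_p})$, where $\alpha_p=\alpha p/(p+1)$. They assume that $f$ is Lipschitz, that it has a known approximation order $\alpha$, and that it satisfies the margin condition

$$\mu(|f|\le a)\le \rho_0a\qquad(a>0).\tag{1.2}$$

These properties can rarely be checked for a simulator. Moreover, the best mesh and the best distribution of samples depend on the individual function. A flat region calls for accurate evaluations, while an intricate boundary calls for small cells. We ask whether one algorithm can find the right combination for every $f$, and whether it can tell when it has succeeded.

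Our benchmark is the best mesh with the best sampling effort in each cell, both chosen with knowledge of $f$. Each choice is scored by its approximation error plus the Markov bound on its noise error. Work always means the cost of evaluations. We prove the following.

- **Instance optimality.** If $p\beta\le1$, one algorithm matches the benchmark up to logarithms for every measurable $f$ (Theorem 3.6). It uses a single realisation of the noise, with arbitrary dependence between points and between accuracy levels.
- **Error control.** Under the same condition, and given a bound on the noise constant, the algorithm has a stopping rule that is reliable for every measurable $f$ and costs only further logarithms (Corollary 3.7).
- **Lower bounds.** For $p\beta\le 1$, the benchmark cannot be beaten by more than a logarithm, in two senses made precise in Proposition 4.1 and Theorem 4.2. For $p\beta>1$ and $d\ge2$, no algorithm attains it up to logarithms (Theorem 4.3). Plain Monte Carlo, with $p=2$ and $\beta=1/2$, lies exactly on the threshold.
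- **Rates.** Let $d\ge2$ and $\beta\le1$. Under the hypotheses of [8], with polynomial approximants, the work exponent falls to $1/\beta+(d-1)/\alpha_p$, and $\alpha$ need not be known. If (1.2) holds and $S$ is a sublevel set of an analytic function, the exponent is $1/\beta$, that of a single evaluation (Corollary 5.1).

The closest work is [8], whose noise model and error metric we adopt. Bachoc, Cesari and Gerchinovitz [1] treat exact evaluations and known smoothness. For independent noise, minimax rates are known for smooth boundaries [7], and they can be attained without knowing the smoothness and margin exponents [18]. Also for independent noise, there are instance-dependent bounds in a given kernel space [19], and general active learning bounds based on repeated queries [14, 15]. Oracle inequalities for dyadic trees are available under passive sampling [4, 20], where there is no allocation of effort to optimise. Instance optimality in the sense used here comes from tree approximation and adaptive finite elements [5, 10], where local error indicators can be computed exactly. We know of no earlier result that competes with both the mesh and the sample allocation for arbitrary functions.

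The main obstacle is that a cell must be checked at many points, while the noise is heavy-tailed and cannot be reduced by repetition. A union bound over the points is too expensive. We show that only logarithmically many points need protection against the errors of cheap evaluations, and that these points do not depend on the noise.

Several ingredients are borrowed. Evaluating a point until its sign is clear is the selective refinement of [11, 13]. We combine it with the halving rule [17] and with unequal checking of expected and unexpected answers, as in noisy computation [12]. Splitting cells whose labels cannot be fitted follows hierarchical sampling [9]. Our comparison of a cell with its subtree is related to $hp$-adaptivity [3], our accounting to primal–dual covering [2], and our final selection to Lepski's method [16].

Section 2 gives the setting and the algorithm. Section 3 contains the complexity analysis and Section 4 the lower bounds. Section 5 derives rates, and Section 6 concludes.

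## 2 Problem Setup and Algorithm Overview

Our only assumption on $f$ is the noise hypothesis of [8], with the Lipschitz condition removed.

**Assumption 2.1** The function $f:D\to[-1,1]$ is measurable. For each $\ell\ge0$ there is a jointly measurable random field $\tilde f_\ell$, whose evaluation at a point costs $2^\ell$, such that

$$\sup_{x\in D}\mathbb E\big[|\tilde f_\ell(x)-f(x)|^p\big]^{1/p}\le\sigma a_\ell,\qquad a_\ell:=2^{-\beta\ell}.$$

The exponents $p\ge1$ and $\beta>0$ are known. The constant $\sigma\ge1$ need not be.

The bound $|f|\le1$ is no restriction, since clipping $f$ and $\tilde f_\ell$ to $[-1,1]$ preserves both $S$ and the moment bound. An algorithm sees one realisation of the fields, and its own random numbers are independent of them.

**Example 2.2** Let $f(x)=\mathbb E[g(x,\xi)]$, where $\operatorname{Var} g(x,\xi)\le\sigma^2$, and let $\tilde f_\ell$ be an average over $2^\ell$ samples of $\xi$. Assumption 2.1 holds with $p=2$ and $\beta=1/2$, whether or not samples are shared between points and levels.

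We give zero the sign $-1$, and we put

$$\omega_\ell(x):=\min\{1,(a_\ell/|f(x)|)^p\}.$$

Markov's inequality gives

$$\mathbb P\big(|\tilde f_\ell(x)-f(x)|\ge|f(x)|/2\big)\le(2\sigma)^p\omega_\ell(x).\tag{2.1}$$

Since $\omega_0=1$ and $\omega_j\le2^{(\ell-j)p\beta}\omega_\ell$ for $j\le\ell$, we also have

$$1\le2^j\omega_j(x)\le2^\ell\omega_\ell(x)\qquad\text{for }j\le\ell,\text{ if }p\beta\le1.\tag{2.2}$$

The upper bounds use the condition $p\beta\le1$ only through (2.2).

### 2.1 Local Approximation

**Definition 2.3** The *cells* form a binary tree with root $D$. The children of a cell are its two halves, with the coordinate directions bisected in cyclic order. A cell of depth $k$ thus has volume $2^{-k}$. A *mesh* is a finite partition of $D$ into cells.

Local approximations come from a countable class $\mathcal H$ of Borel subsets of $D$, which contains $\emptyset$ and $D$ and has Vapnik–Chervonenkis dimension at most $V$. For a cell $Q$, define

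$$\operatorname{err}_Q(A):=\mu\big(Q\cap(A\triangle S)\big),\qquad m(Q):=\inf_{H\in\mathcal H}\operatorname{err}_Q(H),\qquad \nu_\ell(Q):=\int_Q\omega_\ell\,d\mu.$$

The main example is the class $\mathcal H_r$ of sets $\{g\le0\}$, where $g$ is a polynomial of degree at most $r$ with rational coefficients. For this class we may take $V=\binom{r+d}{d}$. Allowing real coefficients does not change $m$.

Fix an integer $L\ge1$, and put $\tau:=2^{-L}$ and $e_\ell:=\tau2^\ell$. The parameter $\tau$ is the price of one unit of work, measured in error. The *loss* of an algorithm is

$$\mathbb E\big[\mu(\hat S\triangle S)+\tau\cdot\text{Work}\big].$$

**Definition 2.4** A *design* is a mesh $\mathcal T$ with a level $\ell_Q$ for each $Q\in\mathcal T$. Its error bound and work are

$$\mathcal E:=\sum_{Q\in\mathcal T}\big(m(Q)+\nu_{\ell_Q}(Q)\big),\qquad W:=\sum_{Q\in\mathcal T}2^{\ell_Q}.$$

With $\phi(Q):=\min_{\ell\ge0}(\nu_\ell(Q)+e_\ell)$, the *benchmark* is

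$$J=J_L(f):=\min_{\text{designs}}(\mathcal E+\tau W)=\min_{\mathcal T}\sum_{Q\in\mathcal T}\big(m(Q)+\phi(Q)\big).$$

A design pays for one evaluation per cell. It pays nothing for finding the mesh, the levels or the best local sets.

**Lemma 2.5**

(a) For every cell $Q$ and level $\ell$, we have $\phi(Q)\ge\tau$ and $\phi(Q)\ge\min\{\nu_\ell(Q),e_\ell\}$.

(b) For a mesh $\mathcal T$, let $\mathcal T^\uparrow$ consist of the cells of depth at most $L$ that contain a cell of $\mathcal T$. Then $\sum_{P\in\mathcal T^\uparrow}\phi(P)\le(L+1)\sum_{Q\in\mathcal T}\phi(Q)$.

(c) There is a mesh $\mathcal T^\circ$ of depth at most $L$ such that $m(Q)\le\phi(Q)$ for all $Q\in\mathcal T^\circ$ and $\sum_{Q\in\mathcal T^\circ}\phi(Q)\le2(L+1)J$.

*Proof.* Part (a) holds because $\nu_\ell$ is non-increasing in $\ell$ and $e_\ell$ is increasing.

The function $\phi$ is monotone under inclusion. It is also subadditive over partitions of a cell, as one sees by using the largest of the optimal levels. Applying subadditivity at each depth gives (b).

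For (c), start from $D$ and split a cell $P$ whenever $m(P)>\phi(P)$. By (a), this stops by depth $L$. Let $\mathcal T$ attain $J$, and consider the cells created at one depth. Those that are unions of cells of $\mathcal T$ have total $\phi$ at most $\sum_{\mathcal T}\phi$. Any other cell $P$ has a parent $P'$ contained in a cell of $\mathcal T$, and $\phi(P)\le\phi(P')<m(P')$. Since $m$ is superadditive over disjoint subcells, these cells contribute at most $2\sum_{\mathcal T}m$. Each depth therefore contributes at most $2J$. ∎

Put $b:=40\lceil2^p\rceil VL$. We use two standard results [6].

- By Sauer's lemma, $\mathcal H$ induces at most $(3n/V)^V$ sign vectors on $n\ge V$ points. Hence it induces at most $2^{b-1}$ sign vectors on any $n\le b2^L$ points.
- By the $\epsilon$-net theorem, an independent sample of size at least $\epsilon^{-1}\max\{4\log_2(2/\delta),\,8V\log_2(13/\epsilon)\}$ meets every set of probability greater than $\epsilon$ in a class of dimension $V$, except with probability $\delta$.

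The class $\{H\triangle S:H\in\mathcal H\}$ has the same dimension as $\mathcal H$. So, for $\tau\le u<\mu(Q)$, a uniform sample of $b\mu(Q)/u$ points in $Q$ has the following property with probability at least $1-\tau$:

$$\text{every }H\in\mathcal H\text{ that agrees with }S\text{ on the sample has }\operatorname{err}_Q(H)\le u.\tag{2.3}$$

### 2.2 The Adaptive Algorithm

The method has three layers. The first labels a list of points $X=(x_1,\dots,x_n)$, where $n\le b2^L$. Let $\mathcal P$ be the set of sign vectors induced on $X$ by $\mathcal H$, with sign $-1$ inside a set. The *correct answer* for $X$ is the vector of signs of $f$ if this vector lies in $\mathcal P$, and "unfit" otherwise.

---

**Algorithm 1** $\mathsf{Label}(X,\ell,\eta)$, for $\ell\le L$ and $0<\eta\le1$.

Set $\Lambda:=(b(L+1)/\eta)^{1/p}$. Store and reuse all evaluations. Give up if an evaluation would take the work of this call above $3b2^\ell$.

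1. For each $i$, evaluate $\tilde f_j(x_i)$ for $j=0,1,\dots$ until $|\tilde f_j(x_i)|\ge2\Lambda a_j$, and call this value $v_i$. Give up if this does not happen by level $\ell$, or if $\sum_i(a_\ell/|v_i|)^p>\eta$.
2. For $i=1,\dots,n$:
   - Let $\pi_i$ be the majority sign at $x_i$ among the remaining vectors of $\mathcal P$, with ties resolved as $+1$.
   - Evaluate $\tilde f_j(x_i)$ for $j=0,1,\dots$ until $\pi_i\tilde f_j(x_i)\ge2\Lambda a_j$ or $j=\ell$. Let $y_i$ be the sign of the last value.
   - Delete the vectors that disagree with $y_i$. If none remains, answer "unfit".
3. Answer $(y_1,\dots,y_n)$.

---

A cheap evaluation can thus confirm a prediction, but only a level-$\ell$ evaluation can overturn it.

The second layer fits a set in one cell and proposes an error bound $\hat u$. Here $Q$ and $\ell$ satisfy $e_\ell\le\mu(Q)$. A *scale* is a power of two $u$ with $e_\ell\le u<\mu(Q)$.

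---

**Algorithm 2** $\mathsf{Test}(Q,\ell)$.

1. For each scale $u$, draw a list $X_u$ of $b\mu(Q)/u$ independent uniform points in $Q$. Run $\mathsf{Label}(X_u,\ell,\eta)$ for $\eta=\tau,2\tau,4\tau,\dots,e_\ell/u$, and keep the first answer obtained.
2. If some scale has no answer, the test is *inconclusive*.
3. Otherwise, let $\hat u\ge e_\ell$ be the smallest power of two for which some $H\in\mathcal H$ agrees with the answers at all scales $u\ge\hat u$. No set agrees with "unfit". Return $(H,\hat u)$. The test *accepts* if $\hat u=e_\ell$ and *rejects* otherwise.

---

We always have $\hat u\le\mu(Q)$. If $e_\ell=\mu(Q)$, there are no scales and the test accepts.

The third layer grows a tree of cells. A cell that has been split continues to be tested, with an effort proportional to the effort spent inside it. This lets the algorithm undo refinements caused by noise.

---

**Algorithm 3** Adaptive refinement and coarsening.

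Every cell $P$ has a credit $y(P)$, initially zero. The tree initially consists of the open leaf $D$.

**While** there is an open leaf, select one by any fixed rule. For this leaf and then for each of its ancestors in turn, called $P$:

1. Increase $y(P)$ by one. If now $y(P)=2^\ell$ for some $\ell$, run $\mathsf{Test}(P,\ell)$.
2. If this test accepts, store its output as $(H_P,\hat u_P)$, delete the descendants of $P$, and make $P$ a closed leaf.
3. If this test rejects and $P$ is a leaf, store its output as $(H_P,\hat u_P)$ and add the children of $P$ as open leaves.

**Assemble** sets $G_P\subset P$ from the leaves upwards. At a leaf, put $G_P=H_P\cap P$. At an interior cell, let $G'_P$ be the union of the children's sets. Put $G_P=G'_P$ if $\mu(P\cap(G'_P\triangle H_P))\le2\hat u_P$, and $G_P=H_P\cap P$ otherwise.

**Return** $\hat S:=G_D$ and the indicator $\hat J:=\tau y(D)$.

---

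A cell closes at the latest when its credit reaches $\mu(P)/\tau$. Hence all depths and levels are at most $L$, and the algorithm terminates.

## 3 Complexity Analysis

Throughout this section, Assumption 2.1 holds and $p\beta\le1$. The letter $C$ denotes constants that depend only on $p$.

We regard the samples of all possible tests as drawn in advance. The outcome of a test is then a random variable whether or not the test is executed. The cells that are visited depend on the noise, so we never condition on a visit.

### 3.1 Local Analysis

The quantity $R$ in the next lemma is, up to a constant, the union bound for labelling *every* point at level $\ell$. The lemma achieves nearly this reliability for the cost of $3b$ such evaluations.

**Lemma 3.1** Fix $X$, and let $R:=\sum_i\omega_\ell(x_i)$ and $\Gamma:=4^pb(L+1)$. Then $\mathsf{Label}(X,\ell,\eta)$ has these properties.

(a) If $R>2^{p+1}\eta$, it answers with probability at most $2\sigma^p\eta$.

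(b) It gives a wrong answer with probability at most $C\sigma^p\eta$.

(c) If $\Gamma R\le\eta$, it gives the correct answer with probability at least $1-C\sigma^p\eta$.

*Proof.* Call $x$ *quiet* if $|\tilde f_j(x)-f(x)|<\Lambda a_j$ for all $j\le\ell$. By Markov's inequality,

$$\mathbb P(x\text{ is not quiet})\le\sigma^p(L+1)\Lambda^{-p}=\sigma^p\eta/b.\tag{3.1}$$

(a) Suppose Step 1 is completed. At a quiet point we have $|f(x_i)|\ge|v_i|/2$, so $\omega_\ell(x_i)\le2^p(a_\ell/|v_i|)^p$. Quiet points therefore contribute at most $2^p\eta<R/2$ to $R$, and the other points contribute more than $R/2$. By (3.1), the latter contribution has expectation at most $\sigma^p\eta R/b$. Markov's inequality proves (a).

(b) Consider the *ideal run* of Step 2, in which each $y_i$ is the true sign. Let $I$ be the set of indices at which this run predicts wrongly. Each wrong prediction deletes at least half of the remaining vectors, so $|I|\le b$. The set $I$ depends on $f$ and $X$, but not on the noise. Define the events

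$$E_1:=\{x_i\text{ is quiet for all }i\in I\},\qquad E_2:=\{|\tilde f_\ell(x_i)-f(x_i)|<|f(x_i)|/2\text{ for all }i\}.$$

By (3.1) and (2.1),

$$\mathbb P(E_1^c\cup E_2^c)\le\sigma^p\eta+(2\sigma)^pR.\tag{3.2}$$

On $E_1\cap E_2$, Step 2 follows the ideal run unless it gives up. To see this, suppose that it has done so before index $i$. If the evaluation of $x_i$ reaches level $\ell$, then $y_i$ is correct by $E_2$. If it stops earlier, then $y_i=\pi_i$, which is correct when $i\notin I$. When $i\in I$, we have $\pi_if(x_i)\le0$, and quietness rules out an early stop.

Thus (3.2) proves (b) if $R\le2^{p+1}\eta$. Otherwise (b) follows from (a).

(c) The hypothesis says that $(4\Lambda)^pR\le1$. Hence $|f(x_i)|\ge4\Lambda a_\ell$ for all $i$, and on $E_2$ every $v_i$ exists. In view of (3.2), it remains to bound the sum in Step 1 and the work on the event $E_1\cap E_2$.

Let $\chi_{ij}$ be the indicator of the event $|\tilde f_j(x_i)-f(x_i)|\ge|f(x_i)|/2$. Considering the level at which $v_i$ is obtained gives

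$$\Big(\frac{a_\ell}{|v_i|}\Big)^p\le2^p\omega_\ell(x_i)+\sum_{j\le\ell}\chi_{ij}\Big(\frac{a_\ell}{2\Lambda a_j}\Big)^p.$$

The first terms sum to $2^pR\le\eta/2$. By (2.1), the sum of the second terms has expectation at most $\sigma^p(L+1)\Lambda^{-p}R\le\sigma^p\eta^2$. It therefore exceeds $\eta/2$ with probability at most $2\sigma^p\eta$.

The points indexed by $I$ cost at most $2b2^\ell$ in total. For $i\notin I$, either step requests level $j+1$ only if $|f(x_i)|<4\Lambda a_j$ or $\chi_{ij}=1$. Let $j_i$ be the largest $j$ satisfying the first condition. Then $0\le j_i<\ell$ and $\omega_{j_i}(x_i)\ge(4\Lambda)^{-p}$. By (2.2), the levels up to $j_i+1$ cost in total at most

$$\sum_i2^{j_i+2}\le4(4\Lambda)^p\sum_i2^{j_i}\omega_{j_i}(x_i)\le4(4\Lambda)^p2^\ell R\le4\cdot2^\ell.$$

The remaining work is at most $\sum_i\sum_{j<\ell}2^{j+1}\chi_{ij}$. By (2.1) and (2.2), its expectation is at most

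$$2L(2\sigma)^p2^\ell R\le\sigma^p\eta2^\ell.$$

It exceeds $2^\ell$ with probability at most $\sigma^p\eta$. When it does not, the total work is at most $(2b+5)2^\ell\le3b2^\ell$, and the call does not give up. ∎

For a cell $Q$ of depth at most $L$, let $(H_{Q,\ell},\hat u_{Q,\ell})$ denote the output of $\mathsf{Test}(Q,\ell)$. Summing over the levels with the indicated outcomes, define

$$\Delta_Q:=\sum_{\text{conclusive}}\big(\operatorname{err}_Q(H_{Q,\ell})-\hat u_{Q,\ell}\big)_+,\qquad U_Q:=\sum_{\text{rejecting}}\hat u_{Q,\ell},\qquad N_Q:=\sum_{\text{inconclusive}}e_\ell.$$

For deeper cells, set these variables to zero.

**Lemma 3.2** For every cell $Q$,

$$\mathbb E[\Delta_Q+N_Q]\le C\sigma^pV^2L^5\phi(Q),\qquad \mathbb E[U_Q]\le C\sigma^pV^2L^5\big(m(Q)+\phi(Q)\big).\tag{3.3}$$

Moreover, $\mathsf{Test}(Q,\ell)$ satisfies

$$\nu_\ell(Q)\,\mathbb P(\text{conclusive})\le C\sigma^pe_\ell,\qquad m(Q)\,\mathbb P(\text{accepts})\le C\sigma^pe_\ell.\tag{3.4}$$

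*Proof.* Fix $Q$ and $\ell$, and write $e,\nu,m,\phi$ for $e_\ell,\nu_\ell(Q),m(Q),\phi(Q)$. For a scale $u$, let $R_u:=\sum_{x\in X_u}\omega_\ell(x)$, so that $\mathbb E[R_u]=b\nu/u$. Let $\eta^*$ be the smallest power of two with $\eta^*\ge\max\{\tau,\Gamma R_u\}$. Then

$$u\,\mathbb E[\eta^*]\le2(\tau+\Gamma b\nu).$$

Condition on $X_u$. Summing Lemma 3.1(b) over $\eta$ shows that the answer at scale $u$ is wrong with probability at most $C\sigma^pe/u$.

If $\eta^*\le e/u$, then, except with probability $C\sigma^p\eta^*$, the call with $\eta^*$ answers correctly and no earlier call answers wrongly. If $\eta^*>e/u$, the previous bound is itself at most $C\sigma^p\eta^*$. The second case has probability $\mathbb P(\Gamma R_u>e/u)\le\Gamma b\nu/e$. Taking expectations, and using $e\le u$ and Lemma 2.5(a), we obtain

$$u\,\mathbb P(\text{wrong answer at }u)+e\,\mathbb P(\text{no answer at }u)\le C\sigma^p\min\{e,\tau+\Gamma b\nu\}\le C\sigma^p\Gamma b\,\phi.\tag{3.5}$$

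There are at most $L$ scales and $L+1$ levels, and $\Gamma b\le CV^2L^3$. This proves the bound on $N_Q$.

Let $A_u$ be the event that the answer at scale $u$ is wrong or that (2.3) fails for $X_u$. Then

$$u\,\mathbb P(A_u)\le C\sigma^p\min\{e,\Gamma b\phi\}.\tag{3.6}$$

Suppose the test returns $(H,\hat u)$ with $\operatorname{err}_Q(H)>\hat u$. The power of two with $u<\operatorname{err}_Q(H)\le2u$ is then a scale, and $u\ge\hat u$. Since $H$ agrees with the answer at this scale, $A_u$ occurs. Thus $(\operatorname{err}_Q(H)-\hat u)_+\le\sum_u2u\mathbf 1_{A_u}$, which proves the bound on $\Delta_Q$.

Choose $H^*\in\mathcal H$ with $\operatorname{err}_Q(H^*)\le m+\tau$. Let $B_u$ be the event that $X_u$ meets $H^*\triangle S$, so that $u\,\mathbb P(B_u)\le b(m+\tau)$. If the test rejects, then by the minimality of $\hat u$, the set $H^*$ disagrees with the answer at some scale $u\ge\hat u/2$. At this scale, $A_u\cup B_u$ occurs. Hence $\hat u\le\sum_u2u\mathbf 1_{A_u\cup B_u}$ on rejection, which proves the bound on $U_Q$.

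For the first part of (3.4), we may assume $\nu>e$. Take the scale with $u<\nu\le2u$. The variable $R_u$ is a sum of independent $[0,1]$-valued variables, and its mean exceeds $b$. By Chernoff's inequality, $R_u>b/2>2^{p+1}$ except with probability $\exp(-b/8)\le\tau$. By Lemma 3.1(a), scale $u$ then has an answer with probability at most $\tau+C\sigma^pe/u\le C\sigma^pe/\nu$.

For the second part, we may assume $m>e$. Acceptance implies $A_u$ for the scale with $u<m\le2u$, and (3.6) completes the proof. ∎

### 3.2 Work Analysis

Let $\mathcal T$ be a mesh attaining $J$. This mesh is not random. We charge all work and all error to tests on $\mathcal T^\uparrow$, so that no estimate is needed for smaller cells.

**Lemma 3.3** Algorithm 3 satisfies

$$\tau\cdot\text{Work}\le CVL^4\hat J,\qquad \mathbb E[\hat J]\le C\sigma^pV^2L^6J.$$

*Proof.* A test at level $\ell$ costs at most $3bL(L+1)2^\ell$. All tests on a cell $P$ therefore cost at most $CVL^3y(P)$. There are $y(D)$ iterations, each of which gives credit to at most $L+1$ cells. This proves the first inequality.

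The leaf selected in an iteration either strictly contains a cell of $\mathcal T$ or is contained in one.

Suppose a cell $P$ of the first kind is selected $t\ge2$ times, and choose $\ell$ with $2^\ell<t\le2^{\ell+1}$. The cell remained an open leaf after $\mathsf{Test}(P,\ell)$, so this test was inconclusive. Hence $\tau t\le2N_P$.

The number of iterations that select a leaf contained in $Q\in\mathcal T$ is $y(Q)$. If $y(Q)\ge2$, choose $\ell$ with $2^\ell<y(Q)\le2^{\ell+1}$. Then $\mathsf{Test}(Q,\ell)$ did not accept, so $\tau y(Q)\le2e_\ell\le2(N_Q+U_Q)$.

Allowing also for counts equal to one, we obtain

$$\hat J\le\sum_{P\in\mathcal T^\uparrow}(\tau+2N_P)+2\sum_{Q\in\mathcal T}U_Q.$$

Now apply (3.3) and Lemma 2.5(a),(b). ∎

### 3.3 Error Analysis

Dependent noise can draw the refinement towards small cells in which it also creates a false boundary. The assembly step limits the resulting error.

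**Lemma 3.4** Algorithm 3 satisfies $\mathbb E[\mu(\hat S\triangle S)]\le C\sigma^pV^2L^6J$.

*Proof.* A leaf $P$ of the final tree is closed, so

$$\operatorname{err}_P(G_P)\le\tau y(P)+\Delta_P.\tag{3.7}$$

At an interior cell, the stored test rejected, so $\hat u_P\le U_P$. Also, $G_P$ differs from $H_P\cap P$ by volume at most $2\hat u_P$. Hence

$$\operatorname{err}_P(G_P)\le3U_P+\Delta_P.\tag{3.8}$$

An interior cell also satisfies

$$\operatorname{err}_P(G_P)\le\operatorname{err}_P(G'_P)+2\Delta_P.\tag{3.9}$$

This is clear if $G_P=G'_P$. Otherwise, $\operatorname{err}_P(G_P)=\operatorname{err}_P(H_P)\le\hat u_P+\Delta_P$, while

$$\operatorname{err}_P(G'_P)>2\hat u_P-\operatorname{err}_P(H_P)\ge\hat u_P-\Delta_P.$$

Descend the final tree using (3.9), and stop on reaching a leaf or a cell of $\mathcal T$. Apply (3.7) at the leaves and (3.8) at the other stopping cells. Every cell encountered lies in $\mathcal T^\uparrow$, and disjoint cells have total credit at most $y(D)$. Therefore

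$$\mu(\hat S\triangle S)\le\hat J+2\sum_{P\in\mathcal T^\uparrow}\Delta_P+3\sum_{Q\in\mathcal T}U_Q.$$

The claim follows from (3.3) and Lemmas 2.5(b) and 3.3. ∎

The next lemma shows that the noise is unlikely to make a hard problem look easy. It turns $\hat J$ into an a posteriori error estimator.

**Lemma 3.5** For every $K\ge1$, we have $\mathbb P(J>8K\hat J)\le C\sigma^pL^3/K$.

*Proof.* Call a cell $P$ *misleading* if, for some $\ell$, either $\mathsf{Test}(P,\ell)$ is conclusive and $\nu_\ell(P)>Ke_\ell$, or it accepts and $m(P)>Ke_\ell$. By (3.4), a given cell is misleading with probability at most $C\sigma^pL/K$.

Take $\mathcal T^\circ$ from Lemma 2.5(c). Let $Z$ be the sum of $2\phi(Q)$ over those $Q\in\mathcal T^\circ$ that are contained in a misleading cell. Each $Q$ is contained in at most $L+1$ cells, so $\mathbb E[Z]\le C\sigma^pL^3J/K$.

Descend the final tree, stopping at a leaf or a cell of $\mathcal T^\circ$. The stopping cells form a mesh. Each stopping cell $P$ has had a conclusive test with $e_\ell\le\tau y(P)$. If $P$ is not misleading, it follows that

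$$\phi(P)\le(K+1)\tau y(P).$$

The same bound then holds for $m(P)$, either because $P$ was accepted or because $P\in\mathcal T^\circ$.

Replace each misleading stopping cell by the cells of $\mathcal T^\circ$ that it contains. Using the resulting mesh in the definition of $J$ gives $J\le4K\hat J+Z$. Hence $J>8K\hat J$ implies $Z>J/2$, and Markov's inequality completes the proof. ∎

### 3.4 Cost-Complexity

**Theorem 3.6** Let Assumption 2.1 hold with $p\beta\le1$. For every $L\ge1$, Algorithm 3 satisfies

$$\mathbb E[\mu(\hat S\triangle S)]\le C\sigma^pV^2L^6\,J_L(f),\qquad \tau\,\mathbb E[\text{Work}]\le C\sigma^pV^3L^{10}\,J_L(f).$$

For every $\delta\in(0,1)$, it also satisfies

$$\mathbb P\Big(\mu(\hat S\triangle S)>C\sigma^{2p}V^2L^9\delta^{-2}\hat J\Big)\le\delta.\tag{3.10}$$

The constant $C$ depends only on $p$.

*Proof.* The first two bounds follow from Lemmas 3.3 and 3.4. By Markov's inequality, the error is at most $C\sigma^pV^2L^6J/\delta$ except with probability $\delta/2$. By Lemma 3.5, $J\le C\sigma^pL^3\hat J/\delta$ except with probability $\delta/2$. Together these give (3.10). ∎

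Given any design with error bound $\mathcal E$ and work $W$, the choice $\tau\approx\mathcal E/W$ matches both quantities up to logarithms. The next result removes the need to choose $\tau$.

**Corollary 3.7** Let Assumption 2.1 hold with $p\beta\le1$ and known $\sigma$, and fix $\mathcal H$. Given $\varepsilon,\delta\in(0,1)$, run Algorithm 3 for $L=1,2,\dots$. Stop when the error bound in (3.10), with $\delta/(2L^2)$ in place of $\delta$, is at most $\varepsilon$.

(a) For every $f$, the probability of stopping with error greater than $\varepsilon$ is at most $\delta$.

(b) Suppose some design has error bound $\mathcal E$ and work $W$, and put $L_*:=\lceil\log_2(4W/\mathcal E)\rceil$. If $\varepsilon\ge C\sigma^{3p}V^4L_*^{19}\delta^{-3}\mathcal E$, then with probability at least $1-2\delta$ the procedure stops after work at most $C\sigma^pV^3L_*^{11}W/\delta$.

*Proof.* Part (a) follows by a union bound over $L$.

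For (b), note that $J_{L_*}\le2\mathcal E$. By Lemma 3.3, the computed error bound at $L_*$ has expectation at most $C\sigma^{3p}V^4L_*^{19}\delta^{-2}\mathcal E$. It therefore exceeds $\varepsilon$ with probability at most $\delta$.

For $L\le L_*$, we have $2^LJ_L\le2^L\mathcal E+W\le9W$. The first $L_*$ runs thus have total expected work at most $C\sigma^pV^3L_*^{11}W$. A second use of Markov's inequality proves the claim. ∎

**Remark 3.8** If $\beta\le1$, then Assumption 2.1 also holds with $p$ replaced by $\min\{p,1/\beta\}$. Theorem 3.6 therefore applies whenever $\beta\le1$, with this exponent in the benchmark. Theorem 4.3 below shows that the exponent cannot exceed $1/\beta$, even for bounded noise.

## 4 Lower Bounds

We first compare $J$ with interpolation on a fixed design. The error analysis in [8] proceeds by bounding the volume of $\{|\hat f-f|\ge|f|\}$, where $\hat f$ is the local approximation. For this quantity, $J$ is a lower bound up to a logarithm, for every individual $f$.

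**Proposition 4.1** Let $p\beta\le1$ and $\mathcal H=\mathcal H_r$, and fix $f$ and a design of work $W$. On each cell put $\hat f=I_Q\tilde f_{\ell_Q}$. Here $I_Q$ is any linear map from finitely many point values to polynomials of degree at most $r$ that reproduces constants. There are fields satisfying Assumption 2.1 with $\sigma=1$ for which

$$\mathbb E\big[\mu(|\hat f-f|\ge|f|)\big]+\tau W\ge\frac{J_L(f)}{4L+5}.$$

*Proof.* Let $Z$ be a symmetric random variable with $|Z|^p=2^i$ with probability $2^{-i}/(L+1)$ for $0\le i\le L$, and $Z=0$ otherwise. Put $\tilde f_\ell=f+a_\ell Z$. Then $\mathbb E|Z|^p=1$, and $\hat f=I_Qf+a_{\ell_Q}Z$ on $Q$.

If $\ell_Q\le L$, then $\omega_{\ell_Q}\ge2^{-L}$ by (2.2). By the symmetry of $Z$, for $x\in Q$,

$$\mathbb P\big(|\hat f(x)-f(x)|\ge|f(x)|\big)\ge\tfrac12\mathbb P\big(a_{\ell_Q}|Z|\ge|f(x)|\big)\ge\frac{\omega_{\ell_Q}(x)}{4(L+1)}.$$

If $\ell_Q>L$, then $\nu_{\ell_Q}(Q)\le\tau2^{\ell_Q}$. Finally, $\{|\hat f-f|\ge|f|\}$ contains $\{\hat f\le0\}\triangle S$, so its volume is at least $\sum_Qm(Q)$. Adding these estimates proves the claim. ∎

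The next two theorems concern all algorithms. An algorithm may be randomised, may choose points and levels adaptively, and may return any measurable set.

Say that a mesh of depth at most $L$ *resolves $f$ with degree $r$* if each of its cells $Q$ has a polynomial $g_Q$ of degree at most $r$ such that $|f-g_Q|\le|f|/2$ outside a set $F_Q\subset Q$ of volume at most $\phi(Q)$. Such meshes exist for every $f$, since the condition is trivial at depth $L$.

**Theorem 4.2** Let $p\beta\le1$ and $\mathcal H=\mathcal H_{3r}$, and let $f\ne0$ almost everywhere. Suppose that $\mathcal T$ resolves $f$ with degree $r$, and put $\Phi:=\sum_{Q\in\mathcal T}\phi(Q)$. There is a finite family $\{f_\theta\}$ containing $f$ such that:

(a) $|f_\theta|=|f|$ and $J_L(f_\theta)\le2\Phi$ for every $\theta$;

(b) every algorithm has loss at least $8^{-p-1}\Phi/(L+1)$ for some $f_\theta$ and some fields satisfying Assumption 2.1 for $f_\theta$ with $\sigma=1$.

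On this family, Algorithm 3 is thus within logarithms of the minimax loss, even against algorithms that are told $\mathcal T$ and $|f|$.

*Proof.* Fix $Q\in\mathcal T$. Let $\ell=\ell_Q$ be the largest level with $\nu_\ell(Q)\ge e_\ell$. This level exists because $\nu_0(Q)=\mu(Q)\ge\tau$. We have $\ell\le L$ and $\phi(Q)\le\nu_{\ell+1}(Q)+e_{\ell+1}\le4e_\ell$.

Since $2^{-L}\le\omega_\ell\le1$, there is a power of two $w\in[2^{-L},1]$ such that, with $t:=a_\ell w^{-1/p}$,

$$w\,\mu(Q\cap\{|f|\le t\})=w\,\mu(Q\cap\{\omega_\ell\ge w\})\ge\frac{\nu_\ell(Q)}{2(L+1)}\ge\frac{\phi(Q)}{8(L+1)}.\tag{4.1}$$

Choose $t'\in[3t/2,2t]$ for which $\{|g_Q|=t'\}$ is null, and define

$$B_Q:=\{x\in Q\setminus F_Q:|g_Q(x)|\le t'\}\cup\{x\in F_Q:|f(x)|\le t\}.$$

Then $B_Q\supset Q\cap\{|f|\le t\}$, and $|f|\le4t$ on $B_Q$.

For $\theta\in\{\pm1\}^{\mathcal T}$, let $f_\theta=\theta_Qf$ on each $B_Q$, and let $f_\theta=f$ elsewhere. Almost everywhere on $Q\setminus F_Q$, the sign of $f_\theta$ is that of $g_Q$ if $\theta_Q=1$, and that of $g_Q(g_Q^2-t'^2)$ if $\theta_Q=-1$. Hence $m(Q)\le\phi(Q)$ for $f_\theta$. Since $\phi$ depends only on $|f|$, this proves (a).

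For (b), draw $\theta$ uniformly. Independently, draw independent signs $\xi_Q$ with $\mathbb P(\xi_Q=-1)=8^{-p}w$, where $w$ is the value chosen for $Q$. Let $\tilde f_j=\xi_Qf_\theta$ on $B_Q$ for $j\le\ell_Q$, and let all other evaluations be exact. The $p$-th moment of the error is at most $8^{-p}w(8t)^p=a_{\ell_Q}^p\le a_j^p$, as required.

Fix $Q$. Condition on the algorithm's random numbers, on all variables belonging to other cells, and on the product $\theta_Q\xi_Q$. This does not change the law of $\xi_Q$. It determines the run up to the first query in $B_Q$ at a level above $\ell_Q$.

If such a query occurs, it contributes at least $2e_{\ell_Q}\ge\phi(Q)/2$ to the loss. If none occurs, the output is the same for both values of $\xi_Q$. Almost every point of $B_Q$ is then misclassified for one of these values, so the conditional expected error in $Q$ is at least $8^{-p}w\mu(B_Q)$.

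By (4.1), the cell contributes at least $8^{-p-1}\phi(Q)/(L+1)$ in either case. Summing over $Q$ bounds the loss averaged over $\theta$, and (b) follows. ∎

Above the threshold, finding the right mesh can cost polynomially more than using it.

**Theorem 4.3** Let $d\ge2$ and $p\beta>1$. There is $c=c(d,p,\beta)>0$ such that the following holds for all sufficiently large $L$. Every algorithm has loss at least $\tau^{-c}J_L(f)$ for some $f$ and some deterministic fields with $|\tilde f_\ell-f|\le a_\ell$. The function $f$ can be taken to be $4$-Lipschitz and to satisfy (1.2) with $\rho_0$ depending only on $d$.

*Proof.* Implied constants depend only on $d$, $p$ and $\beta$. Put $\gamma:=1/\beta<p$, and choose a power of two $h$ with $\tau\asymp h^{2d-1+\gamma}$. The slab $\{x_1<h\}$ consists of $n=h^{1-d}$ dyadic cubes $Q_i$ of side $h$. Define

$$f_0(x):=\max\{h,x_1\},\qquad f_i(x):=f_0(x)-4\operatorname{dist}_\infty(x,\mathbb R^d\setminus Q_i).$$

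Each $f_i$ is $4$-Lipschitz. The set $S_i=\{f_i\le0\}$ is the cube of side $h/2$ concentric with $Q_i$. We have $\mu(|f_i|\le a)\lesssim h^{d-1}a$ for $a<h$, and $\mu(|f_i|\le a)\le a$ for $a\ge h$. Thus (1.2) holds.

For $f_i$, let $\tilde f_\ell=f_0$ if $a_\ell\ge2h$, and $\tilde f_\ell=f_i$ otherwise. Call a query in $Q_i$ with $a_\ell<2h$ a *probe* of $Q_i$. A probe costs at least $(2h)^{-\gamma}$.

Fix the algorithm's random numbers, and consider the run in which all answers come from $f_0$. The run on $f_i$ coincides with it until $Q_i$ is probed. There are two cases.

- This run probes at least $n/2$ cubes. Then, for each cube $Q_i$ outside the first $n/2$ probed, the work on $f_i$ is at least $(n/2)(2h)^{-\gamma}$.
- It probes fewer cubes. Then the output is the same for at least $n/2$ indices $i$. The sets $S_i$ are disjoint, so the error is at least $(h/2)^d$ for all but at most one of these indices.

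In both cases the loss averaged over $i$ is $\gtrsim h^d$. After averaging over the random numbers, some $f_i$ therefore has loss $\gtrsim h^d$.

It remains to bound $J_L(f_i)$. Up to a null set, $S_i$ is a union of $2^d$ dyadic cubes. So there is a mesh of $O(L)$ cells on which $m$ vanishes. Give every cell a level with $a_\ell\asymp hz$, where $z:=h^{2(d-1)/(p+\gamma)}$. Integrating separately over $Q_i$ and its complement, and using $p\ge1$, gives

$$\nu_\ell(D)\lesssim L(h^dz+hz^p).$$

The work term is $\lesssim\tau L(hz)^{-\gamma}\asymp Lh^{2d-1}z^{-\gamma}$. Therefore

$$J_L(f_i)\lesssim Lh^d\Big(z+h^{(d-1)(p-\gamma)/(p+\gamma)}\Big).$$

Both terms in brackets are positive powers of $h$, which proves the theorem. ∎

## 5 Examples

Let $d\ge2$, and let Assumption 2.1 hold with $\beta\le1$. We run Algorithm 3 with $\mathcal H=\mathcal H_L$, so that $V\le(L+1)^d$, and with $p$ replaced by $1$, which Jensen's inequality permits. The same algorithm is used in every example. Constants may now depend on the problem data, but not on $L$.

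Say that the algorithm *attains the exponent $s$* if, with $\varepsilon:=\tau^{1/(1+s)}$, its expected error is at most $C\varepsilon L^C$ and its expected work is at most $C\varepsilon^{-s}L^C$. By Theorem 3.6, it suffices to exhibit a design whose error bound and work are of these sizes.

**Corollary 5.1** In this setting, let $f$ satisfy (1.2). The algorithm attains the exponent $1/\beta+\kappa$ in each of the following cases.

(a) $S=\{g\le0\}$, where $g$ is Lipschitz and satisfies (1.2). In addition, piecewise polynomials of bounded degree on the uniform dyadic grid of side $h$ approximate $g$ in $L^q(D)$ with error $O(h^\alpha)$, for some $1\le q\le\infty$. Here $\kappa=(d-1)/\alpha_q$, where $\alpha_q=\alpha q/(q+1)$ and $\alpha_\infty=\alpha$.

(b) $S=\{g\le0\}$, where $g$ is real analytic near $\bar D$ and not identically zero on $D$. Here $\kappa=0$.

(c) The boundary of $S$ in $D$ meets $O(h^{-d_0})$ dyadic cubes of side $h$, where $0<d_0<d$. Here $\kappa=d_0/(d-d_0)$.

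*Proof.* Use one level with $a_\ell\asymp\varepsilon$ in all cells. By (1.2), $\nu_\ell(D)\le C\varepsilon L$. Each cell costs $O(\varepsilon^{-1/\beta})$. It remains to find a mesh of $O(\varepsilon^{-\kappa})$ cells with $\sum m(Q)\le C\varepsilon$.

(a) Subdivide the cubes whose closures meet $\{g=0\}$, down to side $h\asymp\varepsilon^{1/\alpha_q}$. Such cubes of side $h'$ lie in $\{|g|\le Ch'\}$, so there are $O(h'^{\,1-d})$ of them. The mesh therefore has $O(h^{1-d})$ cells.

For finite $q$, Markov's inequality bounds the volume on which $g$ and its approximation differ in sign by $C(t+t^{-q}h^{\alpha q})$, for any $t>0$. Take $t=\varepsilon$. For $q=\infty$, this volume is $O(h^\alpha)$ directly.

(b) A non-zero analytic function satisfies the standard sublevel estimate $\mu(|g|\le t)\le Ct^c$ for some $c>0$. On a sufficiently fine fixed grid, its Taylor polynomials of degree $L$ have uniform error $O(2^{-L/c})$. On this grid, $\sum m(Q)\le C\tau\le C\varepsilon$.

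(c) Subdivide the cubes that meet the boundary, down to side $h\asymp\varepsilon^{1/(d-d_0)}$. This gives $O(h^{-d_0})$ cells, and those with $m(Q)>0$ have total volume $O(\varepsilon)$. ∎

Taking $g=f$ in (a), with $q$ equal to the moment exponent of the noise, gives the hypotheses of [8] for polynomial approximants on the cube. For $d=\alpha=q=2$ and $\beta=1/2$, the exponent $15/4$ of [8] becomes $11/4$. For $q=\infty$ and $\beta=1/2$, we obtain $2+(d-1)/\alpha$, which agrees with the minimax exponent for smooth boundaries under independent noise [7].

In the last example, (1.2) fails and the allocation of effort changes the exponent.

**Example 5.2** Let $d=2$ and $f(x)=x_1^k(x_2-\psi(x_1))$, where $k>1$ and $\psi:[0,1]\to[0,1]$ is of class $C^\alpha$ with $\alpha\ge1$. The algorithm attains the exponent

$$\max\{k/\beta,\ 1/\beta+1/\alpha\}.$$

To see this, subdivide a dyadic square $Q$ of side $h$ whenever its closure meets the graph of $\psi$ and $h^\alpha\sup_Qx_1>\varepsilon$. A square meeting the graph has $m(Q)\le Ch^{\alpha+1}$.

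The mesh has $O(L)$ squares touching $\{x_1=0\}$, each with $m(Q)\le C\varepsilon$. Give them accuracy $a_\ell\asymp\varepsilon^k$. Every other square lies in a dyadic strip $\{\rho\le x_1<2\rho\}$ with $\rho\gtrsim\varepsilon^{1/(\alpha+1)}$. Such a strip contains $O(\rho(\rho/\varepsilon)^{1/\alpha})$ squares, with total $m$ at most $C\varepsilon$. Give them accuracy $a_\ell\asymp\varepsilon\rho^{k-1}$.

The noise term is $O(\varepsilon L)$ on each dyadic strip with $\rho\ge\varepsilon$, and the rest of $D$ has volume $O(\varepsilon)$. The work is at most

$$CL\varepsilon^{-k/\beta}+C\sum_\rho\rho(\rho/\varepsilon)^{1/\alpha}(\varepsilon\rho^{k-1})^{-1/\beta}.$$

The summand is a power of $\rho$, so it is largest at an end of the range. This gives the stated exponent. Using accuracy $\varepsilon^k$ throughout the same mesh would give $k/\beta+1/\alpha$.

## 6 Conclusion

When $p\beta\le1$, a pointwise moment bound on the noise is enough to compete with the best mesh and sample allocation, up to logarithms, for every measurable function. If the noise constant is known, it is also enough to certify the error. When $p\beta>1$ and $d\ge2$, no algorithm can compete in this way.

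The analysis has three limitations. The logarithmic powers are large, and we have not tried to reduce them or tested the method numerically. Only evaluations are charged, whereas the majority vote in Algorithm 1 takes considerable arithmetic if implemented literally. Finally, the comparison is with meshes from one fixed bisection tree. Whether the same threshold governs comparison with anisotropic meshes remains open.
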